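# Counterfactual-Augmented Importance Sampling Is Averaged Importance Sampling: A Coupling Proof of Unbiasedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-offline policy evaluation supplements logged trajectories with expert annotations of actions that were not taken. Tang and Wiens introduced estimators for this setting. Their main theorem says that these estimators are unbiased whenever the annotations are correct on average and the augmented data cover the evaluation policy. In this work, we prove that theorem by reading the estimator's weights as probabilities. An agent that draws its actions from the weights, and copies the log until it first disagrees with it, traces an ordinary trajectory of the augmented behavior policy. Up to annotation noise, the estimator is the average of this agent's ordinary importance sampling estimate. The argument treats bandits and Markov decision processes together, allows random weights and missing annotations, and uses neither the Bellman equation nor intermediate state distributions. It also yields a bias bound and a variance comparison for every horizon.

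```
log       s1 --a1--> s2 --a2--> s3 --a3--> s4
shadow    s1 --a1--> s2
                       \--a'--> s3' -----> s4'
```

*Figure 1: The shadow copies the log until it draws a different action $a'$, and then finishes the episode alone. The annotation of $a'$ has the same mean as the importance-weighted return of this branch.*

## 1 Introduction

Importance sampling (IS) estimates the value of one policy from data gathered by another, but it cannot assess actions that never appear in the data. Tang and Wiens [1] address this by asking experts to annotate such actions. Their estimators, C-IS for bandits and C-PDIS for Markov decision processes (MDPs), divide a unit of weight at each step between the logged outcome and the annotations. Their central guarantee is that this creates no bias [1, Theorems 1 and 8].

Their proof is a direct verification. For bandits, it expands the expectation over pairs of logged and annotated actions and rearranges the double sum. For MDPs, it repeats this calculation inside a backward induction that involves state values, $t$-step state distributions and the Bellman equation.

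We replace the verification with one auxiliary trajectory (Figure 1), viewed in two ways. On its own, it is an ordinary trajectory, so IS applied to it is unbiased. With the log held fixed, the mean of its IS estimate obeys the recursion that defines C-PDIS. These two observations are the whole proof (Section 4.1). The only fact needed about ordinary IS is a cancellation of probabilities, which we also prove.

## 2 Problem Setup

Fix an MDP with a measurable state space $\mathcal S$, a finite action set $\mathcal A$, initial distribution $d_1$, discount $\gamma\in[0,1]$ and horizon $T$. Bandits are the case $T=1$. For the evaluation policy $\pi_e$, let

$$
v(\pi_e)=\mathbb E_{\pi_e}\Big[\sum_{k=1}^T\gamma^{k-1}r_k\Big],
\qquad
Q_t(s,a)=\mathbb E_{\pi_e}\Big[\sum_{k=t}^T\gamma^{k-t}r_k\ \Big|\ s_t=s,\ a_t=a\Big].
$$

The second expectation refers to a run started from $(s,a)$ at time $t$. (The definition of $Q$ in [1] prints the exponent $k-1$. The Bellman equation used in the proof there corresponds to $k-t$, which we adopt.)

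**Counterfactual Annotations.** The data follow the sampling model used in the proofs of [1]. Starting from $s_1\sim d_1$, step $t$ makes three draws, each with the stated law given all earlier draws:

1. an action $a_t$ from the behavior policy $\pi_b(\cdot|s_t)$;
2. a weight vector $w_t=(w_t^a)_{a\in\mathcal A}\sim W(s_t,a_t)$, with nonnegative entries that sum to one;
3. a reward and next state $(r_t,s_{t+1})$ from the MDP at $(s_t,a_t)$.

We call the record of these draws the *log* $L$. Given $L$, each action $a\ne a_t$ of positive weight has an annotation $g_t^a$ with law $G_t(s_t,a)$. The annotations may depend on one another. A missing annotation has weight zero, and terms of weight zero are omitted.

**Definition 1 (Augmented behavior policy [1]).** The augmented policy is the mean weight given to each action:

$$
\pi_{b^+}(a|s)=\mathbb E[w_t^a\mid s_t=s]=\sum_{\check a}\pi_b(\check a|s)\,\mathbb E_{w\sim W(s,\check a)}[w^a].
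$$

**Assumption 1 (Perfect annotation).** $G_t(s,a)$ has mean $Q_t(s,a)$ for all $t,s,a$.

**Assumption 2 (Common support with annotations).** $\pi_{b^+}(a|s)>0$ whenever $\pi_e(a|s)>0$.

Write $\rho(a|s)=\pi_e(a|s)/\pi_{b^+}(a|s)$, with $0/0=0$, and $\rho_t^a=\rho(a|s_t)$.

**Definition 2 (C-PDIS [1]).** The estimator is $\hat v=u_1$, where $u_{T+1}=0$ and

$$
u_t=w_t^{a_t}\rho_t^{a_t}\,(r_t+\gamma u_{t+1})+\sum_{a\ne a_t}w_t^a\rho_t^a\,g_t^a. \tag{1}
$$

For $T=1$ this is C-IS. The weights $w_t^a=1/|\mathcal A|$ give the variants C\*-IS and C\*-PDIS.

As is implicit in [1], we take the rewards under $\pi_e$ and the estimator $\hat v$ to be integrable, so that $v(\pi_e)$, $Q_t$ and $\mathbb E[\hat v]$ are defined. This is automatic when $\mathcal S$ is finite and the reward and annotation distributions have means.

## 3 Methods

### 3.1 Intuition

Take one bandit sample $(s,a,r)$ with weights $w$, and draw a second action $a'\sim w$. Record $x=r$ if $a'=a$, and $x=g^{a'}$ otherwise. Given $s$, the action $a'$ has law $\pi_{b^+}$. Given $(s,a')$, the outcome $x$ has the correct mean reward. Hence $\rho(a'|s)\,x$ is an ordinary IS estimate, and C-IS is its average over the draw of $a'$.

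For a longer horizon, we repeat this draw for as long as it agrees with the log.

### 3.2 Coupling the Log with an Ordinary Trajectory

**Definition 3 (Shadow trajectory).** The shadow $(s'_t,a'_t,r'_t)_{t\le T}$ starts at $s'_1=s_1$, *attached* to the log. At step $t$, an attached shadow draws $a'_t\sim w_t$.

- If $a'_t=a_t$, it copies $(r_t,s_{t+1})$ and stays attached.
- Otherwise it *detaches* permanently. It takes action $a'_t$ from $s_t$ in a fresh copy of the MDP, and follows $\pi_{b^+}$ afterwards.

Its own draws use randomness independent of the log and the annotations. The shadow is only a proof device and is never simulated.

## 4 Theoretical Analyses

We first recall why per-decision IS (PDIS) [2] is unbiased. For a trajectory $(s'_t,a'_t,r'_t)$ of $\pi_{b^+}$, put $\rho'_t=\rho(a'_t|s'_t)$ and

$$
Z_{T+1}=0,\qquad Z_t=\rho'_t\,(r'_t+\gamma Z_{t+1}).
$$

Under Assumption 2,

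$$
\mathbb E[Z_1]=v(\pi_e),\qquad
\mathbb E[r'_t+\gamma Z_{t+1}]=Q_t(s,a)\ \text{ for a run started from }(s,a)\text{ at time }t. \tag{2}
$$

Indeed, in both expressions each reward is multiplied by one ratio for every action sampled before it. In the integral that gives the mean of that term, every action probability therefore appears as $\pi_{b^+}\rho=\pi_e$. What remains is the mean of that discounted reward under $\pi_e$. The same cancellation with absolute rewards shows integrability.

### 4.1 Bias Analyses

**Theorem 1 (Unbiasedness of C-IS and C-PDIS; Tang and Wiens [1]).** *Under Assumptions 1 and 2, $\mathbb E[\hat v]=v(\pi_e)$ for every horizon $T$ and every weight distribution $W$.*

*Proof.* Compute $Z_t$ along the shadow.

*On its own, the shadow is a trajectory of $\pi_{b^+}$.* Generate the log and the shadow together, and condition on everything drawn before step $t$. An attached shadow picks $a$ with probability equal to the mean of $w_t^a$, which is $\pi_{b^+}(a|s'_t)$. A detached shadow does so by construction. Given also $a_t,w_t,a'_t$, the shadow's reward and next state follow the MDP at $(s'_t,a'_t)$, since it copies only when $(s'_t,a'_t)=(s_t,a_t)$. Thus $\mathbb E[Z_1]=v(\pi_e)$ by (2).

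*Given the log, the shadow averages to C-PDIS.* Hold $L$ fixed, and let $m_t$ be the mean of $Z_t$ for a shadow that begins step $t$ attached. With probability $w_t^{a_t}$ it collects $r_t$ and stays attached. With probability $w_t^a$, for $a\ne a_t$, it begins a fresh run from $(s_t,a)$. So $m_{T+1}=0$ and, by (2),

$$
m_t=w_t^{a_t}\rho_t^{a_t}\,(r_t+\gamma m_{t+1})+\sum_{a\ne a_t}w_t^a\rho_t^a\,Q_t(s_t,a).
$$

This is (1) with each annotation replaced by its mean. For fixed $L$, the estimator is affine in the annotations, so

$$
\mathbb E[\hat v\mid L]=m_1=\mathbb E[Z_1\mid L].
$$

Averaging over $L$ gives $\mathbb E[\hat v]=\mathbb E[Z_1]=v(\pi_e)$. ∎

The rest of this section records further consequences of the coupling, with proofs in Appendix A. For these, we take $\mathcal S$ to be finite and all rewards and annotations to have finite variance.

**Proposition 2 (Bias due to imperfect annotations).** *Suppose Assumption 2 holds and $G_t(s,a)$ has mean $Q_t(s,a)+\epsilon_t(s,a)$. Then*

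$$
|\mathbb E[\hat v]-v(\pi_e)|\le\max_{t,s,a}|\epsilon_t(s,a)|.
$$

*Remark.* The estimator may use annotations at all $T$ steps, yet the bound has no factor of $T$. The reason is that the shadow detaches at most once.

### 4.2 Variance Analyses

Let $\nu_t(s,a)$ be the variance of $r'_t+\gamma Z_{t+1}$ for a run of $\pi_{b^+}$ started from $(s,a)$ at time $t$. In a bandit, this is the reward variance.

**Proposition 3 (Variance comparison).** *Suppose Assumptions 1 and 2 hold and each $G_t(s,a)$ has variance at most $\nu_t(s,a)$. Then $\mathbb V[\hat v]\le\mathbb V[Z_1]$. That is, C-PDIS has no more variance than ordinary PDIS on data collected by $\pi_{b^+}$.*

*Remark.* The exact variance of C\*-IS [1, Theorem 6] can be read off directly. That estimator is $\sum_a\pi_e(a|s)x^a$, where $x^a$ is the reward or annotation for $a$. Suppose, as in the derivation in [1], that given the state and logged action the $x^a$ are uncorrelated, with means $Q_1(s,a)$ and variances $\sigma_R(s,a)^2$. One use of the law of total variance gives

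$$
\mathbb V[\hat v]=\mathbb V_{s\sim d_1}\Big[\sum_a\pi_e(a|s)Q_1(s,a)\Big]+\mathbb E_{s\sim d_1}\Big[\sum_a\pi_e(a|s)^2\sigma_R(s,a)^2\Big].
$$

### 4.3 Practical Implications

**Weighting when annotations are missing.** Tang and Wiens observe that missing annotations make the weights random, which can push the variance above that of ordinary IS. They propose imputation, at a possible cost in bias. Proposition 3 suggests another remedy: choose weights for which $\pi_{b^+}=\pi_b$.

**Corollary 4 (Weights that do not increase variance).** *Suppose Assumption 1 holds and $\pi_b(a|s)>0$ whenever $\pi_e(a|s)>0$. Suppose that annotation availability is drawn together with the weights, and that, given $(s_t,a_t)$, each action $a\ne a_t$ is annotated with probability $q(s_t)$. Give each annotated action the weight $\pi_b(a|s_t)$, and give the remainder to $a_t$. Then C-PDIS is unbiased. Under the noise condition of Proposition 3, its variance is at most that of ordinary PDIS on the original data.*

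## 5 Related Work

The estimators and Theorem 1 are due to Tang and Wiens [1]. They note informally that the weighted data resemble data from $\pi_{b^+}$, and the shadow makes this resemblance exact. Mandyam et al. [3] develop doubly robust estimators with annotations, and Xiang et al. [4] study how to spend an annotation budget. Both works concern contextual bandits. We know of no proof of the sequential theorem other than that of [1].

With equal weights, (1) has the form of the tree backup return of Precup, Sutton and Singh [2], with annotations in place of learned action values. Daley and Chan [5] study random backup coefficients and the requirement that their means equal the target policy.

The tools we use are classical. Averaging out auxiliary randomness is Rao–Blackwellization [6]. Closest in method are Rowland et al. [7] and Liu, Bacon and Brunskill [8], who view off-policy estimators as conditional expectations of IS estimators. They condition on statistics of the observed trajectory, whereas we construct an unobserved trajectory and condition on the whole log. Coupling two trajectories until their actions first differ is also standard, and appears for example in the analysis of Schulman et al. [9]. Our contribution is the particular coupling in Definition 3 and its identification with C-PDIS.

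## 6 Discussion & Conclusion

C-PDIS is unbiased because, up to mean-zero annotation noise, it is an average of ordinary PDIS estimates. This view accounts for each part of its design. The weights are the shadow's action probabilities given the log. The denominator $\pi_{b^+}$ is the shadow's policy. An annotation must have mean $Q_t$ because it stands in for the branch on which the shadow leaves.

The original proof is also elementary, so the gain is in how much must be set up and checked. The separate bandit calculation, the double sums, the state values, the $t$-step distributions and the Bellman equation all disappear, and the only recursions left are the definitions of the two estimators. The coupling also avoids a delicate point in [1, Appendix C.4]. The induction hypothesis there concerns an unconditional mean but is applied conditionally on the preceding state and action, so it needs a routine strengthening.

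Our results retain the modeling limits of [1]. The policy $\pi_{b^+}$ must be known, and the weights may not depend on the outcomes they multiply.

## Appendix A: Extended Theoretical Analyses

Nothing in this appendix is needed for Theorem 1.

Let $D$ be the step at which the shadow detaches, and define

$$
A=\sum_{t<D}\gamma^{t-1}\rho'_1\cdots\rho'_t\,r'_t,\qquad
B=\gamma^{D-1}\rho'_1\cdots\rho'_D,\qquad
X=r'_D+\gamma Z_{D+1},\qquad
g=g_D^{a'_D}.
$$

If it never detaches, set $D=T+1$ and $B=X=g=0$, and let $a'_D$ be a fixed action. Then $Z_1=A+BX$.

Let $Y=A+Bg$ be the estimate in which the annotation replaces the fresh branch. Hold the log and all annotations fixed, and split on the shadow's next action as in the proof of Theorem 1. This gives exactly recursion (1), so

$$
\hat v=\mathbb E[Y\mid L,\text{ annotations}]. \tag{3}
$$

Now put $H=(L,D,a'_D)$, which determines $A$ and $B$. Given $H$ with $D\le T$, the annotation $g$ has law $G_D(s_D,a'_D)$, while $X$ has mean $Q_D(s_D,a'_D)$ and variance $\nu_D(s_D,a'_D)$.

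*Proof of Proposition 2.* The identity $\mathbb E[Z_1]=v(\pi_e)$ uses only Assumption 2. By (3),

$$
\mathbb E[\hat v]-v(\pi_e)=\mathbb E[Y-Z_1]=\mathbb E\big[B\,\epsilon_D(s_D,a'_D);\ D\le T\big].
$$

By the cancellation behind (2), the product of the ratios after step $D$ has mean one given $H$, and the product of all the ratios has mean one. Hence $\mathbb E[B]\le\mathbb E[\rho'_1\cdots\rho'_T]=1$. Since $B\ge0$, the bound follows. ∎

*Proof of Proposition 3.* Given $H$, the variables $Y$ and $Z_1$ have the same mean by Assumption 1. The noise condition gives $\mathbb V[Y\mid H]\le\mathbb V[Z_1\mid H]$. The law of total variance then gives $\mathbb V[Y]\le\mathbb V[Z_1]$, and (3) gives $\mathbb V[\hat v]\le\mathbb V[Y]$. ∎

*Proof of Corollary 4.* The weight left for $a_t$ is at least $\pi_b(a_t|s_t)$, so the weights are valid. They satisfy

$$
\mathbb E[w_t^a\mid s_t,a_t]=q(s_t)\,\pi_b(a|s_t)+\big(1-q(s_t)\big)\mathbf 1\{a=a_t\}.
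$$

Averaging over $a_t\sim\pi_b(\cdot|s_t)$ gives $\pi_{b^+}=\pi_b$. Assumption 2 therefore holds, and Theorem 1 and Proposition 3 apply. ∎
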